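# REGION-SPECIFIC ERRORS MAKE HETEROGENEOUS REGRESSION TRACTABLE

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study regression when the covariate space is divided into a fixed number of unknown convex regions, each with its own finite mixture of linear regressions and its own error law. The regression lines are assumed bounded on the support of the covariates, and the errors have enough finite moments. We show that heterogeneity of the errors makes the model computationally tractable. Under an identifiability condition on the error laws alone, the regression function can be estimated in polynomial time with mean squared error $\mathrm{poly}(d)(\log n)^2/\sqrt n$, for every covariate distribution. No margin between regions and no separation between lines is needed. The condition holds for normal errors with distinct variances, and for almost every choice of the error moments. We also prove converses, assuming the hardness of continuous learning with errors. The exponent $1/2$ cannot be improved in polynomial time. With identical normal errors, no polynomial-time estimator attains any polynomial rate, already for three regions and two constant lines.

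*Key words and phrases:* Calibration, computational complexity, Forster transform, heterogeneous problem, mixture of regressions, piecewise linear regression.

## 1. Introduction

Consider an example in which two unknown parallel hyperplanes cut $\mathbb R^d$ into three regions. The response is $-1+\epsilon$ in the first region and $1+\epsilon$ in the second. In the third, a fair coin chooses between these two mechanisms. Nothing is known about the law of the covariates. Statistically this is an easy problem, since the partition has only about $d$ parameters.

Its computational difficulty depends on the errors. If $\epsilon$ is standard normal in all three regions, we show that estimating the regression function efficiently would break a standard assumption of lattice cryptography. If the three variances are $0.8$, $0.9$ and $1$, we show that it can be estimated in polynomial time under every covariate law.

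The example belongs to a model proposed at the end of Huang (2017). That paper fits one line per region by adding a $k$-means term to the residual sum of squares. It proves that, in fixed dimension, the global minimizer converges to the minimizer of the population criterion. It leaves open the theory and computation for the broader model with a mixture of regressions in each region.

We give a polynomial-time estimator of the true regression function in this broader model, when the regions have sufficiently different error laws and the lines are bounded. The regions are arbitrary convex sets, such as $k$-means cells or the leaves of an oblique tree. The covariates may be discrete, lie on a low-dimensional set, or accumulate at the boundaries. The lines may cross, coincide, or be shared among regions. To our knowledge, no earlier polynomial-time guarantee has this scope, even with one line per region.

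The method does not try to find the lines, which need not be identifiable. It forecasts the conditional moments of the response. We show that a suitably calibrated forecast is nearly a linear combination of the moment vectors of the regions. Heterogeneity of the errors lets us read off the coefficients of this combination without knowing the vectors. These coefficients then serve in place of region labels.

Section 2 gives the model and the algorithm. Section 3 states the risk bound and the hardness results, and Section 4 concludes. The conditions and all proofs are in the appendices.

## 2. Method

### 2.1. Formulation

We observe $n\ge3$ independent copies of $(\mathbf x,y)\in\mathbb R^d\times\mathbb R$. The law $P$ of $\mathbf x$ is carried by disjoint convex regions $R_1,\dots,R_K$, where $K\ge 2$, and

$$y=b_{kZ}(\mathbf x)+\epsilon\qquad\text{if }\mathbf x\in R_k. \tag{2.1}$$

Here $b_{k1},\dots,b_{kJ}$ are affine functions, which we call lines. Conditionally on any $\mathbf x\in R_k$, the variables $Z$ and $\epsilon$ are independent, $Z=l$ with probability $\pi_{kl}$, and $\epsilon$ has a centered law $F_k$. The regression function is $f=\sum_l\pi_{kl}b_{kl}$ on $R_k$. The case $J=1$ is piecewise linear regression.

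The law $P$, the regions, the lines, the weights and the $F_k$ are all unknown. The risk of an estimator is $E\|\hat f-f\|^2$, with the norm of $L^2(P)$.

We assume $|b_{kl}(\mathbf x)|\le1$ almost surely and $E_{F_k}|\epsilon|^{2p}\le\sigma^{2p}$, where $p\ge2$ is the number of moments used. The numbers $K,J,p,\sigma$ are fixed, and positive constants $c,C,C_1,C_2$ depend only on them. Running time counts arithmetic operations and includes evaluation at a new point.

### 2.2. Heterogeneity index

Put

$$S(y)=\frac{(1,y,\dots,y^p)^T}{\sqrt{p+1}\,(1+\sigma)^p},\qquad m_k(b)=E_{F_k}S(b+\epsilon).$$

Then $E\{\|S(y)\|^2\mid\mathbf x\}\le1$. We say that the error laws are *$\kappa$-heterogeneous*, for $0<\kappa\le1$, if

$$\Big\|\sum_{k=1}^K\sum_{l=1}^{2J}c_{kl}\,m_k(t_{kl})\Big\|\ \ge\ \kappa\Big\{\sum_{k=1}^K\Big(\sum_{l=1}^{2J}c_{kl}\Big)^2\Big\}^{1/2} \tag{2.2}$$

for all real $c_{kl}$ and all $t_{kl}\in[-1,1]$. Thus the first $p$ moments of a combination of shifted error laws determine the total weight of each law. The condition does not involve the design, the partition or the lines.

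Let $\mathcal M_k$ be the set of convex combinations of $J$ vectors $m_k(t)$ with $|t|\le1$. Suppose for now that the first $p$ moments of $F_k$ are known to within $c/n$. A grid then gives a set $\mathcal N_k$ of at most $(Cn)^{2J}$ points within Hausdorff distance $1/n$ of $\mathcal M_k$.

For $\nu$ in the unit ball $\mathbb B$ of $\mathbb R^{p+1}$, define the *decoded weights* $\lambda(\nu)\in\mathbb R^K$ by solving

$$\min_{\lambda\in\mathbb R^K,\ u_k\in\mathcal N_k}\Big\{\Big\|\nu-\sum_k\lambda_ku_k\Big\|^2+n^{-2}\|\lambda\|^2\Big\}. \tag{2.3}$$

This takes polynomially many ridge regressions. Ties are broken in a fixed order.

### 2.3. Computational algorithm

We first describe a forecasting routine. It takes $m\le n$ observations and a feature map $\phi(\mathbf x,\nu)\in\mathbb R^L$ with $\|\phi\|\le1$. Start with $V_0=I$ and $B_0=0$, and write

$$\Gamma_i=\operatorname{tr}(B_i^TV_i^{-1}B_i),\qquad D_i(\mathbf x,\nu)=B_{i-1}^T(V_{i-1}+\phi\phi^T)^{-1}\phi,\quad \phi=\phi(\mathbf x,\nu).$$

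For a given $\mathbf x$, let $s_1=0$, and let $s_{t+1}$ be the projection onto $\mathbb B$ of $s_t+D_i(\mathbf x,s_t)/(n\sqrt{\Gamma_{i-1}})$, with $0/0=0$. The $i$th forecast at $\mathbf x$ is $s_t$, with $t$ uniform on $\{1,\dots,n^2\}$.

Draw such a forecast $\nu_i$ at $\mathbf x_i$, put $\phi_i=\phi(\mathbf x_i,\nu_i)$, and update

$$V_i=V_{i-1}+\phi_i\phi_i^T,\qquad B_i=B_{i-1}+\phi_i\{S(y_i)-\nu_i\}^T.$$

After the last update, draw $i$ and $t$ uniformly and keep them fixed. This defines the output function $\nu(\mathbf x)$.

Next fix two labels $j\ne k$. A *partial rule* looks at $\mathbf x$ and excludes $j$, excludes $k$, or abstains. It errs if it excludes the true label. To build one from $m$ observations, set

$$N=d+1,\qquad L_0=3N^{4Kp+2},\qquad m_1=C_1N^4,\qquad m_2=64NL_0.$$

If $m<2(m_1+m_2)$, the rule always excludes $j$. Otherwise put

$$\eta=(NL_0\log n/m)^{1/2},\qquad \tau=C_2N^2\kappa^{-2K-2}\eta,$$

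and carry out the following steps on disjoint parts of the sample.

**Step 1.** From $m_1$ vectors $(1,\mathbf x_i)$, find a subspace $W\subset\mathbb R^N$ containing at least a fraction $\dim W/N$ of them, together with an invertible map $T$ on $W$. These are chosen so that the normalized images of the vectors in $W$ have second moment matrix at least $I/(2\dim W)$. Put $\bar{\mathbf x}=T(1,\mathbf x)/\|T(1,\mathbf x)\|$ if $(1,\mathbf x)\in W$, and $\bar{\mathbf x}=0$ otherwise.

**Step 2.** Let $\mathcal V$ be the span of the products of a polynomial of degree at most $4Kp$ in $\mathbf x$ and one of degree at most two in $\bar{\mathbf x}$. Its dimension is at most $L_0$. Using $m_2$ observations, define

$$\|g\|_0^2=\sum_ig(\mathbf x_i)^2,\qquad U=\{\mathbf x:|g(\mathbf x)|\le\|g\|_0\text{ for all }g\in\mathcal V\}.$$

Take an orthonormal basis of $\mathcal V$ modulo the functions with $\|g\|_0=0$. Let $\Phi(\mathbf x)$ list its values for $\mathbf x\in U$, and put $\Phi=0$ off $U$. Then $\|\Phi\|\le1$.

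**Step 3.** Define the following functions of $\nu$, for $l=j,k$:

$$I_l=1\{\lambda_l(\nu)\le\tau\},\qquad I_0=(1-I_j)(1-I_k),\qquad \omega_l=\tau I_0/\lambda_l(\nu),$$

where $\omega_l=0$ if $I_0=0$. Run the forecasting routine on the remaining observations with

$$\phi(\mathbf x,\nu)=\Phi(\mathbf x)\otimes(\nu,I_j,I_k,\omega_j,\omega_k)/\sqrt5 .$$

**Step 4.** At $\mathbf x\in U$, compute $\nu(\mathbf x)$. Exclude $j$ if $I_j=1$, and otherwise exclude $k$ if $I_k=1$. Abstain in all other cases.

Step 1 is a Forster transform, for which we use Theorem 1.5 of Diakonikolas, Tzamos and Kane (2023). Given nonzero vectors in $\mathbb R^N$, their strongly polynomial randomized algorithm returns, with high probability, one of two things. It finds either the required map on all of $\mathbb R^N$, or a proper subspace $W$ containing more than a fraction $\dim W/N$ of the vectors. Repeating it inside $W$ carries out Step 1 with probability at least $3/4$. On failure we put $\bar{\mathbf x}=0$.

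### 2.4. Prediction

Split the data into three nearly equal parts.

**Step 1.** Divide the first part into $T_0=\lceil64N\log n\rceil$ equal blocks. For each pair of labels, build $T_0$ partial rules in succession. The $t$th rule uses those observations of block $t$ on which all earlier rules abstain. The first rule that does not abstain decides for the pair. Let $\hat k(\mathbf x)$ be a label excluded by no pair, or $1$ if there is none.

**Step 2.** On the second part, fit a linear regression by least squares within each set $\{\hat k=k\}$. Truncate the fit to $[-1,1]$.

**Step 3.** Repeat Steps 1 and 2 for every array of error moments in a grid of mesh $c/n$, the $i$th moments ranging over $[-\sigma^i,\sigma^i]$. Let $\hat f$ be the fit with the smallest squared error on the third part.

### 2.5. Related work

Regression regimes with their own variances go back to Quandt (1958). Exact piecewise linear fitting is NP-hard when the dimension varies (Lauer (2015)). Alternating methods such as those of Huang (2017) and Bemporad (2021) find local optima. Diakonikolas, Li and Voloshinov (2020) treat rectangular regions in fixed dimension. Block, Simchowitz and Tedrake (2023) allow polyhedral regions, but need smooth covariates, separated coefficients and an oracle for the global least squares fit. Recent work on related models assumes Gaussian clusters (Candocia, Varma and Davenport (2026)) or log-concave covariates (Diakonikolas, Kane and Ma (2026)).

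The closest positive results concern classification with label noise. If the conditional law of $y$ is constant within each region, one can invert a fixed noise matrix (Patrini et al. (2017)) and use a noise-tolerant halfspace learner (Blum et al. (1998)). In (2.1) that matrix varies with $\mathbf x$ through the unknown lines, and this is the difficulty we address.

Several of our tools are borrowed. Stacking partial classifiers obtained from Forster transforms follows Diakonikolas, Tzamos and Kane (2023). The forecasting routine is a form of defensive forecasting (Vovk, Takemura and Shafer (2005); Foster and Hart (2021)). It uses the potential of Azoury and Warmuth (2001) and a no-regret inner loop as in Zhang et al. (2025). Its guarantee is a form of outcome indistinguishability (Dwork et al. (2021)). Theorem 2(a) is akin to the robust identifiability of normal mixtures in Moitra and Valiant (2010).

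The closest negative result is that of Diakonikolas et al. (2025), a superpolynomial statistical query bound for three classes with a singular noise matrix. We borrow their pattern of two classes separated by a tiny shift, with a third class that is their average. A random dilation of the covariates lets us obtain a lattice reduction, which applies to all polynomial-time estimators. Statistical query evidence for an $n^{-1/2}$ barrier in noisy classification appears in Diakonikolas et al. (2023). Matching normal moments by Gauss quadrature is a standard device; see Wu and Yang (2020).

## 3. Asymptotic Properties

### 3.1. Estimation consistency in polynomial time

**Theorem 1.** *Suppose Conditions 1–4 in Appendix A hold. The estimator of Section 2.4 runs in time polynomial in $n$ and $d$, and*

$$E\|\hat f-f\|^2\le C\,(d+1)^{2Kp+6}\,\kappa^{-4K-2}\,\frac{(\log n)^2}{\sqrt n}.$$

*If the first $p$ moments of the $F_k$ are known, the expected misclassification probability of $\hat k$ obeys the same bound.*

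The next result shows that heterogeneity in the sense of (2.2) is typical.

**Theorem 2.**

*(a) Let $F_k=N(0,v_k)$, with $0\le v_k\le1$ and $|v_j-v_k|\ge\delta>0$ for $j\ne k$. Then (2.2) holds with $p=4K^2J^2$ and $\kappa=c\,\delta^{p}$.*

*(b) Let $p=4KJ+2J$. There is a closed Lebesgue null set in $\mathbb R^{K(p-1)}$ such that (2.2) holds for some $\kappa>0$ whenever the array of moments of $F_1,\dots,F_K$ of orders $2,\dots,p$ lies outside it.*

For normal errors and fixed $K$ and $J$, risk $\varepsilon$ is therefore attained in time polynomial in $d$, $1/\delta$ and $1/\varepsilon$. Rescaling $y$ covers lines and standard deviations bounded by $B$, at a cost polynomial in $B$.

### 3.2. Limits of polynomial-time estimation

Condition 5 in Appendix A is the hardness of continuous learning with errors (CLWE).

**Theorem 3.** *Suppose Condition 5 holds, and let $a,\varepsilon>0$. In each of the following subclasses of (2.1), no polynomial-time estimator has the stated risk bound uniformly over the subclass for all $n$ and $d$. All errors are normal, and their variances may be given to the estimator.*

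*(a) Risk $O(d^an^{-1/2-\varepsilon})$, for $K=2$ and $J=1$, with constant lines $1,0$ and variances $1/2,1$.*

*(b) Risk $O(d^an^{-\varepsilon})$, for $K=3$ and $J=2$, with constant lines $\pm1$ and all variances equal to $1$.*

*(c) Risk $O(d^an^{-1/(2K-2)-\varepsilon})$, for any fixed $K\ge3$ and $J=1$, with constant lines in $[-1,1]$ and arbitrary variances in $[1/2,1]$.*

*(d) Risk $O(d^an^{-\varepsilon})$, for $K=2$ and $J=1$, with variances $1/2,1$, when the bound on the lines is replaced by $\|f\|\le1$.*

Part (a) shows that the exponent in Theorem 1 is optimal for polynomial time. Part (b) shows that heterogeneity cannot be dropped. By (c), without it the best possible exponent tends to zero as $K$ grows, even with one line per region. Part (d) shows that the bound on the lines cannot be dropped either.

## 4. Conclusion

The error laws govern the complexity of regression on unknown convex regions. With bounded lines and generic region-specific errors, every design is tractable, at the best exponent that polynomial time allows under Condition 5. With a common error law, the regional mixture model of Huang (2017) is intractable under the same condition.

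The polynomial degrees in Theorem 1 are large, so it establishes tractability rather than a practical method. We have also not settled the case $J=1$ with identical errors. For $K=3$ it contains distribution-free learning of an intersection of two halfspaces, for which subexponential algorithms are known (Alman, Patel and Servedio (2026)) but, to our knowledge, no polynomial one.

## Appendix A: Regularity Conditions

**Condition 1.** Model (2.1) holds, with disjoint convex Borel sets $R_k$.

**Condition 2.** For all $k,l$, we have $|b_{kl}(\mathbf x)|\le1$ for $P$-almost every $\mathbf x$.

**Condition 3.** For all $k$, $E_{F_k}|\epsilon|^{2p}\le\sigma^{2p}$.

**Condition 4.** The error laws are $\kappa$-heterogeneous, and $K,J,p,\sigma,\kappa$ are given.

For the last condition, let $\mathbf z\sim N(0,I_h)$ and $g\sim N(0,1)$ be independent, and let $\mathbf w$ be a secret, uniformly random unit vector. A *planted* sample is $(\mathbf z,\xi)$ with

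$$\xi=(\sqrt h\,\mathbf w^T\mathbf z+\beta g)\bmod1.$$

In a *null* sample, $\xi$ is uniform on $[0,1)$ and independent of $\mathbf z$.

**Condition 5.** For every fixed $a>0$ and $\beta=h^{-a}$, no randomized algorithm running in time polynomial in $h$ distinguishes planted samples from null samples with constant advantage.

Bruna et al. (2021) derive Condition 5 from the worst-case quantum hardness of approximating lattice problems within polynomial factors. As is customary for CLWE, we ignore the rounding of real numbers to polynomially many bits.

## Appendix B: Proof of Theorem 1

We may assume that each pair of regions is separated by an affine function that is almost surely positive on the first, negative on the second, and nonzero everywhere. To see this, condition $P$ on a union of compact subsets of the $R_k$ with probability near one. Their convex hulls are compact and disjoint, so each pair is strictly separated. The offset can be chosen so that the hyperplane has probability zero. Conditions 1–4 are preserved, and for fixed $n$ our bounded losses are continuous in total variation.

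Write

$$M_k(\mathbf x)=\sum_l\pi_{kl}\,m_k(b_{kl}(\mathbf x))\in\mathcal M_k,\qquad M(\mathbf x)=E\{S(y)\mid\mathbf x\}.$$

Let $A=A(\mathbf x)$ be the matrix with columns $M_1,\dots,M_K$. By (2.2), its smallest singular value is at least $\kappa$. Put

$$\Delta=\det(A^TA),\qquad A^+=(A^TA)^{-1}A^T,\qquad\Pi=I-AA^+ .$$

Almost surely,

$$\kappa^{2K}\le\Delta\le1,\qquad\Pi M=0,\qquad(A^+M)_l=1_{R_l}. \tag{B.1}$$

The entries of $\Delta A^+$ and $\Delta\Pi$ are polynomials in $\mathbf x$ of degree at most $2Kp$.

**Lemma 1.** *For almost every $\mathbf x$ and all $\nu\in\mathbb B$,*
$$\|\lambda(\nu)-A^+\nu\|\le C\kappa^{-2}(\|\Pi\nu\|+1/n).$$

*Proof.* Let $\varrho^2$ be the minimum in (2.3). Taking the weights $A^+\nu$ and the net points nearest to the $M_k(\mathbf x)$ gives $\varrho\le\|\Pi\nu\|+C/(\kappa n)$.

Now replace the minimizing net points by points $u_k'\in\mathcal M_k$ within distance $1/n$. Since $\|\lambda\|/n\le\varrho$, we get $\|\nu-\sum_k\lambda_ku_k'\|\le C\varrho$. Hence

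$$\Big\|\sum_k\{\lambda_ku'_k-(A^+\nu)_kM_k\}\Big\|\le C\varrho+\|\Pi\nu\|.$$

The $k$th summand is a combination of $2J$ vectors $m_k(t)$ with total weight $\lambda_k-(A^+\nu)_k$. The claim follows from (2.2). ∎

Below, $\bar E$ and $\bar P$ average over the training data, the randomization, and a fresh $\mathbf x$, with $\nu=\nu(\mathbf x)$.

**Lemma 2.** *Run the forecasting routine on $m\le n$ independent observations. For any fixed matrix $\Theta$, the function $\mathbf g=\Theta^T\phi$ satisfies*

$$|\bar E\langle\mathbf g,M-\nu\rangle|\le C\Big(\frac{L\log n}{m}\Big)^{1/2}\Big(\bar E\|\mathbf g\|^2+\frac{\|\Theta\|_F^2}{m}\Big)^{1/2}.$$

*Proof.* We have $\|D_i\|\le\sqrt{\Gamma_{i-1}}$, because $\phi^T(V_{i-1}+\phi\phi^T)^{-1}\phi\le1$. For any $s\in\mathbb B$, expanding $\|s_{t+1}-s\|^2$ and telescoping gives the regret bound of Zinkevich (2003):

$$n^{-2}\sum_{t\le n^2}\langle D_i(\mathbf x,s_t),s-s_t\rangle\le\sqrt{\Gamma_{i-1}}/n .$$

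Let $e_i=S(y_i)-\nu_i$. Since $V_i\succeq V_{i-1}$,

$$\Gamma_i\le\Gamma_{i-1}+2\langle D_i(\mathbf x_i,\nu_i),e_i\rangle+\|e_i\|^2\phi_i^TV_i^{-1}\phi_i .$$

Given the past, $\mathbf x_i$ and $\nu_i$, the vector $e_i$ has mean $M(\mathbf x_i)-\nu_i$ and mean squared norm at most $4$. Apply the regret bound with $s=M(\mathbf x_i)$ to obtain

$$1+E\Gamma_i\le(1+1/n)(1+E\Gamma_{i-1})+4E\,\phi_i^TV_i^{-1}\phi_i .$$

Moreover $\sum_i\phi_i^TV_i^{-1}\phi_i\le\log\det V_m\le L\log(1+m)$. Thus $E\Gamma_m\le CL\log n$.

Finally, with $\mathbf g_i=\Theta^T\phi_i$,

$$\Big|\sum_i\langle\mathbf g_i,e_i\rangle\Big|=|\operatorname{tr}(\Theta^TB_m)|\le\Gamma_m^{1/2}\Big(\|\Theta\|_F^2+\sum_i\|\mathbf g_i\|^2\Big)^{1/2}.$$

Take expectations, apply the Cauchy–Schwarz inequality, and divide by $m$. ∎

**Lemma 3.** *Let $\Lambda=CN^{2Kp+4}\kappa^{-4K-2}$. For every $0\le m\le n$, the partial rule decides with $\bar P$-probability at least $1/(64N)$. It errs with $\bar P$-probability at most $\Lambda\{\log n/(m+1)\}^{1/2}$.*

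*Proof.* If $m<2(m_1+m_2)$, the rule always decides and the error bound exceeds one. Assume from now on that $m\ge2(m_1+m_2)$.

*A set with a large margin.* Suppose Step 1 succeeds. On $W$, the affine function separating $R_j$ from $R_k$ equals $\langle\theta,T(1,\mathbf x)\rangle$ for some $\theta\ne0$. Put $\ell=\langle\theta,\bar{\mathbf x}\rangle/\|\theta\|$, and put $\ell=0$ on failure. Then $|\ell|\le1$, with $\ell\ge0$ on $R_j$ and $\ell\le0$ on $R_k$.

Among the Step 1 points in $W$, the mean of $\ell^2$ is at least $1/(2\dim W)$. So at least a fraction $1/(4\dim W)$ of them have $\ell^2\ge1/(4\dim W)$. It follows that

$$G=\{\mathbf x:\ell^2\ge1/(4N)\}$$

contains at least a fraction $1/(4N)$ of all $m_1$ points.

The set $G$ is defined by two quadratic inequalities in $\mathbf x$, and such sets have VC dimension $O(N^2)$. For large $C_1$, uniform convergence therefore gives $P(G)\ge1/(8N)$ with probability at least $1/2$, allowing for failure of Step 1.

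A fresh point lies outside $U$ exactly when its leverage for the linear model $\mathcal V$, among itself and the $m_2$ points, exceeds $1/2$. The leverages sum to at most $L_0$. By exchangeability, $\bar P(U^c)\le2L_0/(m_2+1)\le1/(32N)$. Hence

$$\bar P(G\cap U)\ge1/(32N). \tag{B.2}$$

*The forecast lies near the column space of $A$.* Consider a vector function $\mathbf g$ that vanishes off $U$, and on $U$ is linear in $(\nu,I_j,I_k,\omega_j,\omega_k)$. Suppose its coefficients belong to $\mathcal V$ and are almost surely bounded by one. Then $\mathbf g=\Theta^T\phi$ with $\|\Theta\|_F^2\le Cm_2$. Applying Lemma 2 conditionally on Steps 1 and 2, and then averaging, gives

$$|\bar E\langle\mathbf g,M-\nu\rangle|\le C\eta\,(\bar E\|\mathbf g\|^2+\eta^2)^{1/2}. \tag{B.3}$$

Take $\mathbf g=1_U\Delta^2\Pi\nu$, and let $r=1_U\Delta\|\Pi\nu\|$. By (B.1), $\langle\mathbf g,M-\nu\rangle=-r^2$ and $\|\mathbf g\|\le r$. So (B.3) reads $\bar Er^2\le C\eta(\bar Er^2+\eta^2)^{1/2}$, which implies

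$$\bar Er\le C\eta. \tag{B.4}$$

*The decoded weights are calibrated.* Write $E_\Delta X=\bar E(1_U\Delta X)$. Let $\psi$ be the product of one of $1,\ell,\ell^2$ and one of $I_j,I_k,\omega_j,\omega_k$. By (B.1),

$$1_{R_l}-\lambda_l(\nu)=\{A^+(M-\nu)\}_l+\{A^+\nu-\lambda(\nu)\}_l .$$

For the first term, apply (B.3) with $\mathbf g^T$ equal to the $l$th row of $1_U\psi\kappa\Delta A^+$, which has norm at most one. For the second, use Lemma 1 and (B.4). The result is

$$|E_\Delta\{\psi(1_{R_l}-\lambda_l)\}|\le\eta',\qquad\eta'=C\kappa^{-2}\eta. \tag{B.5}$$

The constant here does not depend on $C_2$.

*The rule often decides.* By construction, $\omega_j\lambda_j=\omega_k\lambda_k=\tau I_0$. The signs of $\ell$ on the two regions, followed by two applications of (B.5), give

$$E_\Delta(\ell^2\omega_j1_{R_j})\le E_\Delta\{\ell(\omega_j1_{R_j}-\omega_k1_{R_k})\}\le2\eta' .$$

A third application, with $\psi=\ell^2\omega_j$, gives $\tau E_\Delta(\ell^2I_0)\le3\eta'$. Therefore

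$$\bar P(G\cap U,\ I_0=1)\le\frac{12N\eta'}{\tau\kappa^{2K}}\le\frac1{64N}$$

when $C_2$ is large. With (B.2), this proves the first claim.

*The rule rarely errs.* For $l=j,k$ we have $I_l\lambda_l\le\tau$. So (B.5) gives

$$\bar P(U\cap R_l,\ I_l=1)\le\kappa^{-2K}E_\Delta(I_l1_{R_l})\le\kappa^{-2K}(\tau+\eta').$$

Substituting the values of $\tau$ and $\eta$ proves the second claim. ∎

*Proof of Theorem 1.* Let $n'$ be the block size. The bound is trivial if $n'=0$. First suppose that the error moments are known to within $c/n$.

Fix a pair of labels. Let $\rho_t$ be the $P$-measure of the set on which the first $t-1$ rules abstain. Given those rules, the $t$th rule receives $m\sim\mathrm{Bin}(n',\rho_t)$ independent observations from the model conditioned on that set. The conditioned model satisfies the same assumptions.

Lemma 3 gives $E\rho_{t+1}\le\{1-1/(64N)\}E\rho_t$, so $E\rho_{T_0+1}\le1/n$. Conditionally on the earlier rules, $E(m+1)^{-1}\le1/(n'\rho_t)$. Hence the $t$th rule contributes an error probability of at most $\Lambda(\log n/n')^{1/2}$.

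If every pair is decided and none excludes the true label, then $\hat k$ is correct. Its expected misclassification probability is therefore at most

$$K^2\{T_0\Lambda(\log n/n')^{1/2}+1/n\}\le CN^{2Kp+6}\kappa^{-4K-2}(\log n)^2/\sqrt n. \tag{B.6}$$

For the regression step we use Theorem 11.3 of Györfi et al. (2002). If $|f|\le1$ and the conditional variance is bounded, truncated least squares over a linear space of dimension $q$ has risk at most $Cq(1+\log n)/n$ plus eight times the squared approximation error. Here $q\le KN$. The space contains the function equal to $\sum_l\pi_{kl}b_{kl}$ on $\{\hat k=k\}$. Its expected squared error is at most four times (B.6).

Finally, the grid has at most $(Cn)^{Kp}$ points, and one of them is accurate enough. All candidate fits are bounded by one, and $Ey^2\le C$. Symmetrization and the maximal inequality for finitely many Rademacher sums show that the selection adds at most $C(\log n/n)^{1/2}$ to the risk.

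Each step uses polynomially many operations on matrices of polynomial size. ∎

## Appendix C: Proof of Theorem 2

Put $r=2J$ and $R=Kr$. By continuity, it suffices to prove (2.2) when the nodes $t_{k1},\dots,t_{kr}$ are distinct for each $k$.

Let $\Psi$ be the $(p+1)\times R$ matrix defined as follows. For $0\le l<r$, its column $(k,l)$ is the divided difference of $b\mapsto\big(E_{F_k}(b+\epsilon)^i\big)_{i\le p}$ at $t_{k1},\dots,t_{k,l+1}$. The entries are polynomials in the nodes, bounded by $C$.

Up to the normalizing constant in $S$, the vector on the left of (2.2) equals $\Psi\mathbf a$, where $a_{k0}=\sum_lc_{kl}$. The last identity holds because divided differences of positive order have total weight zero. So it suffices to bound the smallest singular value of $\Psi$ from below.

**(a)** Put $\varphi_{kl}(s)=\exp(t_{kl}s+v_ks^2/2)$, and let $\psi_{kl}(s)$ be the corresponding divided differences in the nodes. The entries of $\Psi$ are the derivatives $\psi_{kl}^{(i)}(0)$. We have

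$$\varphi_{kl}^{(i)}(s)=H_{ki}(t_{kl}+v_ks)\,\varphi_{kl}(s),$$

where $H_{ki}$ is a monic polynomial of degree $i$.

The passage from the $\varphi$'s to the $\psi$'s is linear and does not depend on $s$. The Wronskian of the $R$ functions $\psi_{kl}$ is thus

$$\mathcal W(s)=Q(s)\prod_{k,l}\varphi_{kl}(s).$$

Here $Q$ is the determinant whose entry $(i,(k,l))$, for $0\le i<R$, is the $l$th divided difference of $b\mapsto H_{ki}(b+v_ks)$.

This entry is a polynomial in $s$ of degree at most $i-l$, and its coefficient of $s^{i-l}$ is $\binom ilv_k^{i-l}$. Hence $Q$ has degree at most

$$e=\binom R2-K\binom r2=r^2\binom K2 .$$

Its coefficient of $s^e$ is the confluent Vandermonde determinant $\prod_{j<k}(v_k-v_j)^{r^2}$. This is at least $\delta^e$ in absolute value, whatever the nodes.

The Taylor coefficients of $1/\prod\varphi_{kl}$ up to order $e$ are bounded by $C$. So $|\mathcal W^{(i)}(0)|\ge c\delta^e$ for some $i\le e$. Since $e+R-1\le R^2=p$, this derivative is a signed sum of at most $R^i$ maximal minors of $\Psi$. One of those minors is at least $c\delta^e$ in absolute value. As the entries are bounded, the smallest singular value is at least $c\delta^e\ge c\delta^p$.

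**(b)** Now $p=2R+r$. For a moment array $\mu$, put $G_k(s)=1+\sum_{i=2}^p\mu_{ki}s^i/i!$. The equation $\Psi\mathbf a=0$ says that

$$\sum_kG_k(s)E_k(s)=O(s^{p+1}), \tag{C.1}$$

where $E_k$ is the combination, with coefficients $a_{kl}$, of the divided differences of $b\mapsto e^{bs}$. We allow repeated nodes here.

The $l$th divided difference is $s^l/l!+O(s^{l+1})$. So if $\mathbf a\ne0$, some $E_k$ vanishes at zero to order at most $r-1$. For fixed nodes and fixed $\mathbf a$, equation (C.1) then determines the $p-r=2R$ moments $\mu_{k2},\dots,\mu_{k,p-r+1}$ from the moments of the other laws.

The nodes and the unit vector $\mathbf a$ range over a compact set of dimension $2R-1$. Hence the semialgebraic set of all solutions $(\mu,\text{nodes},\mathbf a)$ has dimension less than $K(p-1)$. Its projection onto $\mu$ is closed and null. Outside this projection, compactness bounds the smallest singular value of $\Psi$ away from zero. ∎

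## Appendix D: Proof of Theorem 3

Suppose an estimator with one of the stated bounds exists. Let $n$ be a sufficiently large fixed power of $h$, and let $\beta=n^{-9}$. All limits are as $h\to\infty$.

For a planted sample, write

$$Y=\sqrt h\,\mathbf w^T\mathbf z+\beta g,\qquad L=\lfloor Y\rfloor,\qquad\xi=Y-L .$$

Call the sample *inner* if $L=0$, and *outer* otherwise. The inner probability is $q\asymp h^{-1/2}$. The linear form $u(\mathbf z,\xi)=\xi-\sqrt h\,\mathbf w^T\mathbf z$ takes the value $\beta g-L$.

From any input sample, form

$$X_t=e^s(\mathbf z,\xi+t),\qquad s\sim\mathrm{Uniform}[0,\rho].$$

The covariate $\mathbf x$ lists the monomials of degrees one and two in $X_t$. Thus $d\asymp h^2$, and both $u$ and $u^2$ are linear in $\mathbf x$. The next lemma says that the dilation blurs the outer samples.

**Lemma 4.**

*(i) If $|t|\le h^{-2}$ and $\rho\le1/h$, the laws of $X_t$ and $X_0$, restricted to outer samples, differ by at most $C|t|/\rho$ in total variation.*

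*(ii) Let $Q_{\rm out}$ be the law of $X_0$ with $\rho=1$, restricted to outer samples with $|\beta g|\le1/4$. Let $Q_0$ be the law of $X_0$ with $\rho=2$ and a null input. Then $Q_{\rm out}\le ChQ_0$.*

*Proof.* (i) On $\{L=k\}$ with $k\ne0$, put $\theta=1-t/k$. Then

$$X_t=e^{s+\log\theta}(\mathbf z/\theta,\ Y/\theta-k).$$

Let $\mathbf v=(\mathbf z,g)$. The display shows that $X_t$ is the same function of $(s+\log\theta,\mathbf v/\theta,k)$ as $X_0$ is of $(s,\mathbf v,k)$. The shift of $s$ costs at most $C|t|/\rho$ in total variation.

With $\varphi$ the standard normal density, the subdensities of $\mathbf v$ and $\mathbf v/\theta$ on $\{L=k\}$ are

$$\varphi(\mathbf v)1\{k\le Y<k+1\}\quad\text{and}\quad\theta^{h+1}\varphi(\theta\mathbf v)1\{k\le\theta Y<k+1\}.$$

The second normal factor is at least $1-C|t|(h+\|\mathbf v\|^2)$ times the first. The first indicator implies the second unless $Y$ is within $2|t|$ of an integer, an event of probability at most $C|t|$. The total masses agree, so summing over $k$ gives a further cost of at most $Ch|t|$.

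(ii) Let $\gamma_s$ be the density of $e^s(\mathbf z,\xi)$ for a null input. Let $\tilde\varphi$ be the $N(0,\beta^2)$ density restricted to $[-1/4,1/4]$. The density of $Q_{\rm out}$ at $X$ is

$$\int_0^1\gamma_s(X)\sum_{k\ne0}\tilde\varphi\{e^{-s}u(X)+k\}\,ds .$$

Substituting $e^{-s}u$ for $s$ shows that $\int_0^1\tilde\varphi(e^{-s}u+k)\,ds\le4/(3|k|)$. This integral vanishes unless $|u|/e-1/4\le|k|\le|u|+1/4$. So the density is at most $C\sup_{0\le s\le1}\gamma_s(X)$.

Also $\gamma_{s'}\ge\gamma_s/e$ whenever $s\le s'\le s+1/(h+1)$. Hence this supremum is at most $2e(h+1)$ times the density of $Q_0$. ∎

*Proof of (b), (c) and (d).* Take $\rho=n^{-3}$ and $\zeta=n^{-6}$. For each input sample, independently draw a centered variable $Z$ with variance one and a standard normal $g'$. Output the covariate built from $X_{\zeta Z}$, together with

$$y=\alpha Z+\varsigma g'.$$

The three parts use the following choices.

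- For (b), $Z$ is a random sign and $\alpha=\varsigma=1$.
- For (c), $Z$ has the Gauss–Hermite law with $K-1$ atoms, $\alpha=cn^{-1/(4K-4)}$, and $\varsigma^2=1-\alpha^2$.
- For (d), $Z$ is standard normal and $\alpha^2=\varsigma^2=1/2$.

Suppose the input is planted. By Lemma 4(i), we may remove the shift from the outer samples at a total variation cost of $O(n^{-3})$ per observation. After this, $Z$ is independent of $\mathbf x$ on the outer samples. Except with exponentially small probability, the outer samples have $|u|\ge3/4$. The inner samples have $u/\zeta=e^s(Z+n^{-3}g)$.

In (b) and (c), use the index $u^2+u/2$. It is increasing near $u=0$, and is at least $3/16$ when $|u|\ge3/4$. Thresholds on this index therefore define parallel regions: one for each atom of $Z$ among the inner samples, and one for all outer samples. In the region of atom $z$, the response is $N(\alpha z,\varsigma^2)$.

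In (b), the outer response is the balanced mixture of $N(\pm1,1)$, as required.

In (c), Mehler's formula gives the density of the outer response relative to $N(0,1)$ as

$$\sum_{i\ge0}\alpha^i\,E\{\mathrm{He}_i(Z)\}\,\mathrm{He}_i(y)/i!.$$

The terms with $1\le i\le2K-3$ vanish by exactness of the quadrature. Cramér's bound gives $|E\,\mathrm{He}_i(Z)|\le C\sqrt{i!}$. So the $\chi^2$ divergence is at most $C\alpha^{4K-4}$. For small $c$, replacing this response by $N(0,1)$ changes the law of $n$ observations by at most $0.05$.

In (d), take $R_1=\{u^2\le1/4\}$, with line $\alpha u/\zeta$ and variance $1/2$. On inner samples this line differs from $\alpha Z$ by $O(n^{-3})$ in $L^2$. The outer response is exactly $N(0,1)$.

In each case, the $n$ training observations are within total variation $0.1$ of a sample from the stated subclass. Its regression function satisfies $\|f/\alpha-Z_0\|=o(q)$, where $Z_0=Z1\{L=0\}$. By the choice of $n$, the assumed risk bound is $o(q\alpha^2)$.

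Let $\chi$ be $\hat f/\alpha$ truncated to $[-1,1]$. Markov's inequality shows that, with probability at least $0.8$,

$$E\{Z\chi(\mathbf x)\mid\hat f\}\ge q\,E\min(|Z|,Z^2)-\|Z_0\|\,\|\hat f/\alpha-Z_0\|-o(q)\ge cq .$$

If the input is null, the shift changes the law of $\xi$ by at most $\zeta|Z|$ in total variation. The same expectation is then $O(\zeta)$ for every $\hat f$.

The reduction knows $Z$. Using $n$ further samples, it can estimate this expectation to within $o(q)$. This contradicts Condition 5.

*Proof of (a).* Let $Q_1$ be the law of $X_0$ built from the input with $\rho=1$, and put $\pi=c/\sqrt{nh}$. Generate the training data from

$$\pi\,Q_1\otimes N(1,1/2)+(1-\pi)\,Q_0\otimes N(0,1).$$

Suppose the input is planted. Change the response law on the component $\pi Q_{\rm out}$ to $N(0,1)$. By Lemma 4(ii), the $\chi^2$ divergence of the original law from the changed one is at most $C\pi^2h$. For small $c$, the laws of $n$ observations differ by at most $0.05$.

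Let $R_1=\{u^2\le\beta\}$. Up to an exponentially small probability, it contains the inner samples and no outer ones. Also $Q_0(R_1)\le2\sqrt\beta$. The training data are thus within total variation $0.1$ of a sample from the subclass in (a), with $f=1_{R_1}$.

The assumed risk bound is $o(\pi q)$. Put $\hat R=\{\hat f\ge1/2\}$. With probability at least $0.8$, the symmetric difference of $\hat R$ and $R_1$ has measure $o(\pi q)$ under $\pi Q_1+(1-\pi)Q_0$. In that event,

$$Q_1(\hat R)-2Q_0(\hat R)\ge q-o(q).$$

If the input is null, then $Q_1\le2Q_0$, so the left side is nonpositive for every $\hat R$. It can be estimated to within $o(q)$ from fresh samples, which again contradicts Condition 5. ∎

## References

Alman, J., Patel, S. and Servedio, R. A. (2026). Learning functions of halfspaces. arXiv:2603.08700.

Azoury, K. S. and Warmuth, M. K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning* **43**, 211-246.

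Bemporad, A. (2021). Piecewise linear regression and classification. arXiv:2103.06189.

Block, A., Simchowitz, M. and Tedrake, R. (2023). Smoothed online learning for prediction in piecewise affine systems. arXiv:2301.11187.

Blum, A., Frieze, A., Kannan, R. and Vempala, S. (1998). A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica* **22**, 35-52.

Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. *Proc. STOC*.

Candocia, A., Varma, A. and Davenport, M. (2026). Provably learning mixtures of linear experts. arXiv:2611.05184.

Diakonikolas, I., Diakonikolas, J., Kane, D. M., Wang, P. and Zarifis, N. (2023). Information-computation tradeoffs for learning margin halfspaces with random classification noise. *Proc. COLT*.

Diakonikolas, I., Kane, D. M. and Ma, M. (2026). Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

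Diakonikolas, I., Li, J. and Voloshinov, A. (2020). Efficient algorithms for multidimensional segmented regression. arXiv:2003.11086.

Diakonikolas, I., Ma, M., Ren, L. and Tzamos, C. (2025). Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413.

Diakonikolas, I., Tzamos, C. and Kane, D. M. (2023). A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. *Proc. STOC*; arXiv:2212.03008.

Dwork, C., Kim, M. P., Reingold, O., Rothblum, G. N. and Yona, G. (2021). Outcome indistinguishability. *Proc. STOC*; arXiv:2011.13426.

Foster, D. P. and Hart, S. (2021). Forecast hedging and calibration. *J. Political Economy* **129**, 3447-3490.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer, New York.

Huang, H. (2017). Regression in heterogeneous problems. *Statist. Sinica* **27**, 71-88.

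Lauer, F. (2015). On the complexity of piecewise affine system identification. *Automatica* **62**, 148-153.

Moitra, A. and Valiant, G. (2010). Settling the polynomial learnability of mixtures of Gaussians. *Proc. FOCS*.

Patrini, G., Rozza, A., Menon, A. K., Nock, R. and Qu, L. (2017). Making deep neural networks robust to label noise: a loss correction approach. *Proc. CVPR*.

Quandt, R. E. (1958). The estimation of the parameters of a linear regression system obeying two separate regimes. *J. Amer. Statist. Assoc.* **53**, 873-880.

Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *Proc. AISTATS*.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48**, 1981-2007.

Zhang, B. H., Anagnostides, I., Tewolde, E., Berker, R. E., Farina, G., Conitzer, V. and Sandholm, T. (2025). Expected variational inequalities. *Proc. ICML*.

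Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *Proc. ICML*.
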